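\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Linear combinations of bilateral gamma random variables]{Linear combinations of bilateral gamma random variables: the exact distribution by Poisson conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this note, we give a short and elementary proof of the theorem of Barman and Vellaisamy that a linear combination of independent bilateral gamma (BG) random variables is BG distributed with random shape parameters. Conditioning on a single Poisson variable removes the unequal rates from the exponent of a product of gamma densities. A change of scale then gives the gamma law of the sum, and one integration by parts gives the mixing probabilities. The proof uses no transforms, generating functions or negative binomial convolutions. It also constructs the random shape parameters jointly with the given variables.
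\end{abstract}

\maketitle

\section{Introduction}
\noindent
Sums of independent gamma random variables (r.v.s) with unequal rates are usually described through infinite series. For chi-square summands, Robbins and Pitman \cite{RP} wrote the law of the sum as a mixture of chi-square laws with a common scale. Ruben \cite{R62,R63} developed this representation further, and Press \cite{Press} treated combinations with coefficients of both signs. For arbitrary shape parameters, Mathai \cite{Mathai} found a multiple series for the density, and Moschopoulos \cite{Mos} found a single gamma series with recursively defined coefficients. Vellaisamy and Upadhye \cite{VU} expressed the latter as a gamma law with a random shape parameter. A review of these formulas is given by Hu {\it et al.} \cite{HPY}.

The difference of two independent gamma r.v.s has a bilateral gamma (BG) distribution, see K\"uchler and Tappe \cite{KT}. Recently, Barman and Vellaisamy \cite[Theorem 3.1]{BV} showed that a linear combination of independent BG r.v.s has a BG distribution with two random shape parameters. They apply Theorem 3.1 of \cite{VU} twice, so the work lies in that theorem, which rests on the link between gamma sums and negative binomial convolutions. The shortest complete route known to us is the transform argument of \cite{RP} and \cite{Mos}. There, the transform of a gamma sum is rewritten in a new variable, expanded as a power series, and inverted term by term.

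Here we prove the theorem of \cite{BV} by constructing the random parameters. If $U_1,\ldots,U_n$ are independent gamma r.v.s with rates $\lambda_j\le\eta$, we draw one Poisson r.v.\ $L$ with conditional mean $\sum_j(\eta-\lambda_j)U_j$. On $\{L=k\}$, the joint density is $e^{-\eta(u_1+\cdots+u_n)}$ times a homogeneous function, and this forces the sum to be gamma distributed. The law of $L$ is read from the same density. The argument covers all positive shapes, rates and weights, and none of the results quoted above is used in it.

The ingredients are classical. For $n=1$, the construction is the Poisson--gamma conjugacy of Bayesian statistics. The separation of a sum from its direction is the usual gamma--Dirichlet substitution, and the integration by parts is the Stein identity for the gamma law (see Luk \cite{Luk}). The closest earlier argument that we know is that of Ruben \cite{R63}, who obtained the chi-square mixture by conditioning on the direction of a normal vector. Our contribution is the use of one Poisson variable to obtain both the components and the weights of the mixture. We have not found this proof in the literature.

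Section \ref{prelim} fixes the definitions. In Section \ref{main}, we state and prove the theorem, and then compare it with the earlier results and proofs.

\section{Preliminary results}\label{prelim}
\noindent
In this section, we collect the few definitions that are needed. For $\lambda,p>0$, let $Ga(\lambda,p)$ denote the gamma distribution with rate $\lambda$ and shape $p$, whose density is
\[
\frac{\lambda^p}{\Gamma(p)}\,x^{p-1}e^{-\lambda x},\qquad x>0.
\]
If $X\sim Ga(\lambda,p)$ and $w>0$, then $wX\sim Ga(\lambda/w,p)$. The distribution $BG(\eta,p,\xi,q)$ is the law of $S-V$, where $S\sim Ga(\eta,p)$ and $V\sim Ga(\xi,q)$ are independent. We use the same symbols for the corresponding probability measures.

Let $L$ and $M$ be independent r.v.s with values in $\{0,1,2,\ldots\}$. As in \cite{BV}, the notation $T\sim BG(\eta,L+p,\xi,M+q)$ means that the law of $T$ is the mixture
\begin{equation}\label{mix}
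\sum_{k=0}^\infty\sum_{l=0}^\infty P(L=k)\,P(M=l)\,BG(\eta,p+k,\xi,q+l).
\end{equation}
Throughout, $0^0=1$, and a Poisson r.v.\ with mean zero is identically zero.

\section{Linear combinations of BG random variables}\label{main}
\noindent
In this section, we derive the exact distribution of a difference of two weighted gamma sums. This includes every linear combination of independent BG r.v.s with nonzero coefficients, since a negative coefficient only interchanges the two gamma parts.

\subsection{Notations}\label{nota}
Let $X_j\sim Ga(\alpha_j,p_j)$ and $Y_j\sim Ga(\beta_j,q_j)$, $1\le j\le n$, be $2n$ mutually independent r.v.s. For weights $w_j^{(1)},w_j^{(2)}>0$, put
\begin{equation}\label{defT}
T_n=\sum_{j=1}^n\big(w_j^{(1)}X_j-w_j^{(2)}Y_j\big),\qquad p=\sum_{j=1}^np_j,\qquad q=\sum_{j=1}^nq_j.
\end{equation}
The weighted summands have rates $\lambda_j=\alpha_j/w_j^{(1)}$ and $\mu_j=\beta_j/w_j^{(2)}$. Fix any $\eta\ge\max_j\lambda_j$ and $\xi\ge\max_j\mu_j$, and set, for $i\ge1$,
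\begin{equation}\label{coef}
\begin{aligned}
c_n&=\prod_{j=1}^n\Big(\frac{\lambda_j}{\eta}\Big)^{p_j},&\qquad
a_i&=\frac1i\sum_{j=1}^np_j\Big(1-\frac{\lambda_j}{\eta}\Big)^i,\\
d_n&=\prod_{j=1}^n\Big(\frac{\mu_j}{\xi}\Big)^{q_j},&
b_i&=\frac1i\sum_{j=1}^nq_j\Big(1-\frac{\mu_j}{\xi}\Big)^i.
\end{aligned}
\end{equation}
Finally, let $\gamma_0=\delta_0=1$ and
\begin{equation}\label{rec}
k\gamma_k=\sum_{i=1}^kia_i\gamma_{k-i},\qquad k\delta_k=\sum_{i=1}^kib_i\delta_{k-i},\qquad k\ge1.
\end{equation}

\subsection{The exact distribution}
We enlarge the probability space, if necessary, so that it carries the two Poisson variables below.

\begin{thm}\label{THM}
Assume the setting of Section \ref{nota}. Conditionally on all the $X_j$ and $Y_j$, let $L_n$ and $M_n$ be independent Poisson r.v.s with respective means
\[
\sum_{j=1}^n(\eta-\lambda_j)\,w_j^{(1)}X_j\qquad\text{and}\qquad\sum_{j=1}^n(\xi-\mu_j)\,w_j^{(2)}Y_j.
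\]
Then $L_n$ and $M_n$ are independent, with
\begin{equation}\label{weights}
P(L_n=k)=c_n\gamma_k,\qquad P(M_n=k)=d_n\delta_k,\qquad k\ge0.
\end{equation}
Given any event $\{L_n=k,\,M_n=l\}$ of positive probability, $T_n$ has the law $BG(\eta,p+k,\xi,q+l)$. In particular, $T_n\sim BG(\eta,L_n+p,\xi,M_n+q)$.
\end{thm}

\begin{proof}
Let $U=(U_1,\ldots,U_n)$, where $U_j=w_j^{(1)}X_j\sim Ga(\lambda_j,p_j)$, and let $S_n=\sum_jU_j$. For $u\in(0,\infty)^n$, write $|u|=\sum_ju_j$ and $\Lambda(u)=\sum_j(\eta-\lambda_j)u_j$. Multiplying the density of $U$ by the Poisson probability $e^{-\Lambda(u)}\Lambda(u)^k/k!$, we get $P(U\in du,\,L_n=k)=f_k(u)\,du$, where
\begin{equation}\label{joint}
f_k(u)=e^{-\eta|u|}\,\frac{\Lambda(u)^k}{k!}\prod_{j=1}^n\frac{\lambda_j^{p_j}u_j^{p_j-1}}{\Gamma(p_j)}.
\end{equation}

\smallskip
\noindent\emph{The law of $S_n$ given $L_n$.}
The factor that follows $e^{-\eta|u|}$ in \eqref{joint} is homogeneous of degree $k+p-n$. Substitute $u=s\theta$, where $s=|u|$ and $|\theta|=1$. The Jacobian is $s^{n-1}$, so integrating out $\theta$ (there is nothing to integrate if $n=1$) gives
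\[
P(S_n\in ds,\,L_n=k)=C_k\,s^{p+k-1}e^{-\eta s}\,ds,
\]
where $C_k$ does not depend on $s$. Thus, whenever $P(L_n=k)>0$, the law of $S_n$ given $L_n=k$ is $Ga(\eta,p+k)$.

\smallskip
\noindent\emph{The law of $L_n$.}
Put $r_j=1-\lambda_j/\eta$ and $f_{-1}=0$. Directly from \eqref{joint}, for $k\ge0$,
\[
kf_k=\sum_{j=1}^nr_j\,\eta u_jf_{k-1},\qquad
\frac{\partial}{\partial u_j}(u_jf_k)=p_jf_k+r_j\,\eta u_jf_{k-1}-\eta u_jf_k.
\]
We integrate both identities over $(0,\infty)^n$, writing $\pi_k=\int f_k\,du=P(L_n=k)$ and $m_{j,k}=\int\eta u_jf_k\,du\le\eta\,\mathbb{E}(U_j)<\infty$. The derivative integrates to zero, because $u_jf_k$ vanishes as $u_j\to0$ (since $p_j>0$) and as $u_j\to\infty$. Hence
\begin{equation}\label{short}
k\pi_k=\sum_{j=1}^nr_jm_{j,k-1},\qquad m_{j,k}=p_j\pi_k+r_jm_{j,k-1}.
\end{equation}
Substituting the second relation repeatedly into the first, down to $m_{j,-1}=0$, we get
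\[
k\pi_k=\sum_{j=1}^np_j\sum_{i=1}^kr_j^i\,\pi_{k-i}=\sum_{i=1}^kia_i\,\pi_{k-i}.
\]
This is the recursion \eqref{rec}. Also, $\pi_0=\int f_0\,du=\prod_j(\lambda_j/\eta)^{p_j}=c_n$. Therefore $\pi_k=c_n\gamma_k$ for all $k\ge0$.

\smallskip
\noindent\emph{The difference.}
The same argument applies to $V_n=\sum_jw_j^{(2)}Y_j$ and $M_n$, and the pairs $(S_n,L_n)$ and $(V_n,M_n)$ are independent by construction. So, given $L_n=k$ and $M_n=l$, the r.v.s $S_n$ and $V_n$ are independent with laws $Ga(\eta,p+k)$ and $Ga(\xi,q+l)$. Their difference $T_n$ then has the law $BG(\eta,p+k,\xi,q+l)$. The last assertion is the law of total probability.
\end{proof}

\noindent
The smallest admissible $\eta$ and $\xi$ give Theorem 3.1 of \cite{BV}.

\begin{cor}\label{COR}
Let $T_n$ be as in \eqref{defT}, and let
\[
\alpha=\max_{1\le j\le n}\frac{\alpha_j}{w_j^{(1)}+\alpha_j},\qquad\beta=\max_{1\le j\le n}\frac{\beta_j}{w_j^{(2)}+\beta_j}.
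\]
Then $T_n\sim BG\big(\frac{\alpha}{1-\alpha},L_n+p,\frac{\beta}{1-\beta},M_n+q\big)$, where $L_n$ and $M_n$ are independent and have the distributions \eqref{weights} with $\eta=\frac{\alpha}{1-\alpha}$ and $\xi=\frac{\beta}{1-\beta}$.
\end{cor}

\begin{proof}
We have $\alpha=\max_j\lambda_j/(1+\lambda_j)$, and $x/(1+x)$ increases on $(0,\infty)$. So $\alpha/(1-\alpha)=\max_j\lambda_j$. Likewise $\beta/(1-\beta)=\max_j\mu_j$, and Theorem \ref{THM} applies.
\end{proof}

\subsection{Comparison with earlier results}
The following remarks are not needed for the proof.

\begin{rem}
Corollary \ref{COR} corrects two misprints in the notation of \cite[Section 3.1]{BV}. First, the base of the $i$-th power in $a_i$ is printed there as
\[
\frac{1-(1-\alpha)\alpha_j}{w_j^{(1)}\alpha}\qquad\text{in place of}\qquad1-\frac{(1-\alpha)\alpha_j}{w_j^{(1)}\alpha},
\]
and similarly for $b_i$. The printed form cannot be the intended one. For $n=1$ and $\alpha_1=p_1=w_1^{(1)}=1$, it gives $c_1\gamma_k=1$ for every $k$. The coefficients \eqref{coef} agree with those of \cite{Mos}. Second, the range in \eqref{weights} must include $k=0$, as it does in \cite[equation (3.5)]{BV}. The independence of the $X_j$ from the $Y_j$, which we have stated, is implicit in \cite{BV}.
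\end{rem}

\begin{rem}
(i) The transform proof starts from the identity
\[
\mathbb{E}(e^{-tS_n})=c_nz^p\exp\Big(\sum_{i=1}^\infty a_iz^i\Big),\qquad z=\frac{\eta}{\eta+t},\quad t\ge0.
\]
One expands the exponential as a power series in $z$, identifies its coefficients, and checks that they yield a probability distribution. One then returns from transforms to laws by a uniqueness or inversion theorem. In the proof of Theorem \ref{THM}, there is nothing to expand or invert. The numbers $c_n\gamma_k$ are non-negative and add up to one because they are the probabilities of a r.v.\ that has already been constructed. The only series behind the argument is the one that normalizes the Poisson law. Even the additivity of gamma laws with a common rate is not assumed, as it is the case $\Lambda=0$.

(ii) The conclusion is also stronger than the equality of laws in \cite{BV}. Theorem \ref{THM} defines $L_n$ and $M_n$ jointly with the given summands, and the components of the mixture \eqref{mix} are conditional laws of $T_n$ itself.

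(iii) The relations \eqref{short} produce $\pi_1,\ldots,\pi_K$ from $\pi_0$ in $O(nK)$ arithmetic operations. For quadratic forms, recursions of fixed length were obtained from generating functions by Hillier {\it et al.} \cite{HKW}. Here the auxiliary quantities have a direct meaning, namely $m_{j,k}=\eta\,\mathbb{E}(U_j\mathbf{1}_{\{L_n=k\}})$.
\end{rem}

\begin{rem}
We have treated only the exact distribution, and not the approximation results of \cite{BV}. In fact, the BG approximation bound in \cite[Theorem 4.6]{BV} does not hold as stated. Take $n=2$, unit weights, $\alpha_j=\beta_j=2$ and $p_j=q_j=1$, and let $Z\sim BG(\sqrt2,1,\sqrt2,1)$. The hypothesis $g_n>h_n$ of that theorem reads $16>8$, and all four terms of its bound on the smooth Wasserstein distance $d_3(T_2,Z)$ vanish. However, $T_2$ and $Z$ have characteristic functions $(1+z^2/4)^{-2}$ and $(1+z^2/2)^{-1}$. The test function $\cos x$ therefore gives $d_3(T_2,Z)\ge\frac23-\frac{16}{25}>0$.
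\end{rem}

\end{document}
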